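\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,framed}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}
\newtheorem{ass}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cV}{\mathcal V}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Zeroth-Order Projection-Free Block Methods for Nonconvex Optimization: The Optimal Number of Linear Subproblems in Low and High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider nonconvex stochastic composite optimization over a product of $b$ compact convex sets in $\R^n$. The objective is accessed through noisy function values, and each block through linear subproblems. Yu and Ho make the squared generalized gradient at most $\epsilon$ with $\cO(b^2n/\epsilon^2)$ function values. We give a method that reaches confidence $1-\Lambda$ with $\cO(n\epsilon^{-3/2}\log(1/\Lambda))$ function values, and we determine the optimal number of linear subproblems up to absolute constants. For equal blocks, smoothness $L$, diameter $D$, initial gap $\Delta\le LD^2$ and small $\epsilon$, this number is
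\[
\Theta\Big(\frac{L\Delta}{\epsilon}\min\Big\{n,\frac{bL^2D^2}{\epsilon}\Big\}\Big)
\]
whenever the block dimension exceeds a polylogarithm of $L\Delta/\epsilon$. The upper bound rests on a cutting plane procedure whose amortized cost per proximal step is linear in the dimension, with no logarithmic factor. The lower bound holds for every randomized method, even if the objective is a quadratic known in advance.
\end{abstract}

\section{Introduction}
Our subject is the stochastic composite problem
\begin{equation}\label{pro}
\Phi^*=\min_{x\in X}\{\Phi(x)=f(x)+\chi(x)\},\qquad f(x)=\E[F(x,\xi)],\qquad X=X_1\times\cdots\times X_b .
\end{equation}
Here $X_s\subset\R^{n_s}$ is compact and convex, $n=\sum_sn_s$, the function $f$ is smooth and possibly nonconvex, and $\chi(x)=\sum_s\chi_s(x^{(s)})$ with each $\chi_s:\R^{n_s}\to\R$ convex. A call to the stochastic zeroth-order oracle (SZO) returns one value $F(x,\xi)$. A call to the linear oracle (LO) names a block $s$ and a vector $g$, and returns some minimizer of $\ip gy+\chi_s(y)$ over $X_s$. We seek an $(\epsilon,\Lambda)$-solution: a point whose generalized gradient has squared norm at most $\epsilon$ with probability at least $1-\Lambda$.

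Yu and Ho \cite[Theorem 8 and Corollary 8]{YH} solve this problem by a two-phase block conditional gradient method. Treating the Lipschitz constants and the initial gap as constants, their method makes
\begin{equation}\label{old}
\cO\Big\{\frac{bn}{\epsilon}\log\frac1\Lambda+\frac{b^2n(M^2+\sigma^2)}{\epsilon^2}\log\frac1\Lambda+\frac{n(M^2+\sigma^2)}{\Lambda\epsilon}\log^2\frac1\Lambda\Big\}
\end{equation}
SZO calls, where $M$ bounds $\|\nabla f\|$ and $\sigma^2$ bounds the gradient variance. Their theorem does not count LO calls, and their second phase evaluates exact proximal maps.

Recursive variance reduction \cite{Fang} lowers the exponent of $1/\epsilon$ in the sample count to $3/2$, both for zeroth-order proximal methods \cite{Ji} and for first-order projection-free methods \cite{Jiang}. The LO count of sliding-type methods \cite{LZ} has remained $\cO(\epsilon^{-2})$ in the nonconvex case \cite{Qu,BG,Jiang}. Zeroth-order methods, however, are meant for moderate dimension. There one can compute each proximal step by a classical cutting plane method \cite{NY}, for a total of $\cO(n\epsilon^{-1}\log(1/\epsilon))$ LO calls. Since the feasible set never changes, one might hope to reuse old answers and pay much less than $n$ calls per step.

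The available lower bounds do not decide this. Those for the LO concern convex objectives \cite{Jaggi,Lan,GL,Pok}. Those for nonconvex problems count evaluations of the objective or its derivatives \cite{CDHS,BK,XY}, and they give nothing once $f$ is known. We show that reusing old answers removes the logarithm, and that no further saving is possible. Our contributions are as follows.

(\textbf{i}) We develop a zeroth-order stochastic block cutting plane method (ZS-BCP) that finds an $(\epsilon,\Lambda)$-solution with
\begin{equation}\label{szo}
\cO\Big\{n\Big(\frac{L\Delta\sigma}{\epsilon^{3/2}}+\frac{L\Delta+\sigma^2}{\epsilon}\Big)\ln\frac3\Lambda\Big\}
\end{equation}
SZO calls. In comparison with \eqref{old}, the exponent is smaller and the factors $b$, $M$ and $1/\Lambda$ are absent. No projection is used. This part combines known tools, and the exponent $3/2$ is not new.

(\textbf{ii}) The same method makes
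\begin{equation}\label{lo}
\cO\Big\{(b+K)\frac{L\Delta}{\epsilon}+K\ln\Big(2+\frac{L^2D^2}{\epsilon}\Big)\Big\}
\end{equation}
LO calls. The effective dimension $K\le n$ is defined in \eqref{K}, and it equals $\min\{n,bL^2D^2/\epsilon\}$ for equal blocks. The logarithm is paid only once, and the count depends on neither $\sigma$ nor $\Lambda$.

(\textbf{iii}) Our main result is a matching lower bound of $\Omega(KL\Delta/\epsilon)$ LO calls for all randomized methods, valid as soon as the block dimensions exceed a constant times $\ln^6(L\Delta/\epsilon)$. In particular, the order is exactly $nL\Delta/\epsilon$ in moderate dimension. We know of no earlier bound of this order, upper or lower.

\textbf{Notation:} $\|\cdot\|$ is the Euclidean norm, $x^{(s)}$ is the $s$th block of $x$, and $\iota_k$ is the $k$th coordinate vector. The convex conjugate of $G$ is $G^*$. The letter $C$ and the symbols $\cO,\Omega,\Theta$ refer to absolute constants, and $C$ may change between occurrences.

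\section{Preliminary}
We work under the following assumptions.
\begin{ass}\label{a1}
For $x\in X$, $\E[\nabla F(x,\xi)]=\nabla f(x)$ and $\E\|\nabla F(x,\xi)-\nabla f(x)\|^2\le\sigma^2$.
\end{ass}
\begin{ass}\label{a2}
Almost surely, $\nabla F(\cdot,\xi)$ is $L$-Lipschitz on $\R^n$.
\end{ass}
\begin{ass}\label{a3}
The diameter of $X_s$ is at most $D_s>0$, and we are given $x_1\in X$ with $\Phi(x_1)-\Phi^*\le\Delta$. We write $D^2=\sum_sD_s^2$.
\end{ass}
Our $L$ is the constant $L_f$ of \cite{YH}. Only oracle calls are counted. Arithmetic and evaluations of $\chi$ are free.

Let $D_{\phi_s}$ be the Bregman divergences of differentiable $1$-strongly convex functions $\phi_s$. As in \cite{YH}, the generalized gradient is $\cP(x,g,\alpha)=(x-x^+)/\alpha$, where
\[
x^+=\arg\min_{y\in X}\Big\{\ip gy+\chi(y)+\frac1\alpha\sum_sD_{\phi_s}(y^{(s)},x^{(s)})\Big\}.
\]
We call it Euclidean when $\phi_s=\frac12\|\cdot\|^2$. To treat all choices of $\phi_s$ together, we use the model decrease of \cite{KNS}:
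\[
\cM(y;x,g)=\ip g{x-y}+\chi(x)-\chi(y)-L\|y-x\|^2,\qquad \cR(x,g)^2=4L\max_{y\in X}\cM(y;x,g),
\]
with $\cR\ge0$.
\begin{lem}\label{res}
For $x\in X$ and $\alpha\ge1/(2L)$, we have $\|\cP(x,g,\alpha)\|\le\cR(x,g)$. Moreover, $\cR(x,g')\le\cR(x,g)+\|g'-g\|$.
\end{lem}
\begin{proof}
See Section \ref{app}.
\end{proof}
The block Lipschitz constants can always be taken to be at most $L$, so the stepsizes in the two-phase methods of \cite{YH} lie in this range.

Define the effective dimension $K>0$ and the weights $\pi_s$ by
\begin{equation}\label{K}
K=\sum_{s=1}^bK_s,\qquad K_s=\min\{n_s,\;LD_s\sqrt{K/\epsilon}\},\qquad \pi_s=K_s/K .
\end{equation}
The solution is unique, because $\sum_sK_s/K$ decreases continuously and strictly from $\infty$ to $0$ as $K$ grows. The definition gives
\begin{equation}\label{Ks}
K_s\le\frac{L^2D_s^2}{\pi_s\epsilon},\quad\text{with equality if }K_s<n_s .
\end{equation}

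We use two classical inequalities. By Gr\"unbaum's theorem \cite{Gr}, a half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume. By Hoeffding's inequality, if $z$ is uniform on $\{\pm d^{-1/2}\}^d$, then for fixed $u\neq0$ and $t>0$,
\begin{equation}\label{hoef}
\Prob\{\ip zu\ge t\}\le\exp\big(-dt^2/(2\|u\|^2)\big).
\end{equation}

\section{Constrained composite optimization: ZS-BCP}
\subsection{Cutting plane procedure with memory}
Let $Y\subset\R^d$ be compact and convex with diameter at most $D_Y$, and let $\psi:\R^d\to\R$ be convex. Centers $c_1,c_2,\dots$ arrive one at a time. For each center $c$ we must minimize
\[
Q_c(y)=\psi(y)+\tfrac12\|y-c\|^2
\]
over $Y$ to accuracy $\delta$. A query at $w$ returns a maximizer of $\ip wy-\psi(y)$ over $Y$, and costs one LO call. We store all answers in a set $\cV$ and form the dual model
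\[
\varphi_c(w)=\max_{y\in\cV}\{\ip w{y-c}-\psi(y)\}+\tfrac12\|w\|^2 .
\]
The procedure is the center of gravity method (see \cite{NY}), applied to level sets of this model.

\begin{framed}
\noindent\textbf{Procedure CutP:}

\noindent\textbf{Initialization} (once): Given some $y'\in Y$, query at $\bar w=c_1-y'$. Let $y_0$ be the answer and set $\cV=\{y_0\}$.

\noindent\textbf{Call with center $c$}: While $\varphi_c(\bar w)>\min\varphi_c+\delta$, do the following. Query at the centroid $w$ of $\{\varphi_c\le\varphi_c(\bar w)\}$ and add the answer to $\cV$. If the updated model has $\varphi_c(w)<\varphi_c(\bar w)$, set $\bar w=w$.

\noindent\textbf{Output} $\bar y=c-\arg\min\varphi_c$. Keep $\cV$ and $\bar w$ for the next call.
\end{framed}

\begin{thm}\label{cut}
Each call of CutP returns $\bar y\in Y$ with $Q_c(\bar y)\le\min_YQ_c+\delta$. The total number of LO calls for the centers $c_1,\dots,c_T$ is at most
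\[
Cd\Big[T+\frac1\delta\sum_{k=2}^T\|c_k-c_{k-1}\|^2+\ln\Big(2+\frac{D_Y^2}{\delta}\Big)\Big].
\]
\end{thm}
\begin{proof}
Let $w^*$ minimize $\varphi_c$. By the optimality condition, $\bar y=c-w^*$ is a convex combination of points of $\cV$ that attain the maximum at $w^*$. Hence $\bar y\in Y$, and convexity of $\psi$ gives $\min\varphi_c\le-Q_c(\bar y)$. Since $\bar w$ has been queried, every $y\in Y$ satisfies
\[
\varphi_c(\bar w)\ge\ip{\bar w}{y-c}-\psi(y)+\tfrac12\|\bar w\|^2\ge-Q_c(y).
\]
The stopping rule therefore guarantees accuracy $\delta$. Note also that later answers never change the value of the model at a queried point.

Let $\mathsf v_k$ be the volume of $\{\varphi_{c_k}\le\min\varphi_{c_k}+\delta\}$ at the end of call $k$. Define $\mathsf v_0$ in the same way just after the initialization, with $c_0=\bar w+y_0$. At that time $\bar w$ minimizes $\varphi_{c_0}$, the level set is a ball of radius $\sqrt{2\delta}$, and $\|c_1-c_0\|\le D_Y$. For any model $\varphi$, dilation about its minimizer gives
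\begin{equation}\label{dil}
\vol\{\varphi\le\min\varphi+\theta t\}\le\theta^d\vol\{\varphi\le\min\varphi+t\}\qquad(\theta\ge1,\ t>0).
\end{equation}

Consider the start of call $k$. Put $a_k=\|c_k-c_{k-1}\|$ and $\mathcal S=\{\varphi_{c_k}\le\varphi_{c_k}(\bar w)+\delta\}$. For $w\in\mathcal S$, let $t=\varphi_{c_{k-1}}(w)-\min\varphi_{c_{k-1}}$. The point $\bar w$ is a $\delta$-minimizer of the $1$-strongly convex function $\varphi_{c_{k-1}}$, so
\[
t\le2\delta+a_k\|w-\bar w\|\le2\delta+a_k(\sqrt{2t}+\sqrt{2\delta})\le\tfrac52\delta+\tfrac12t+2a_k^2 .
\]
Thus $t\le5\delta+4a_k^2$, and \eqref{dil} gives $\vol\mathcal S\le(5+4a_k^2/\delta)^d\mathsf v_{k-1}$.

During the call, the sets $\{\varphi_{c_k}\le\varphi_{c_k}(\bar w)\}$ are nested subsets of $\mathcal S$. After a query at $w$, the new set lies in $\{\varphi_{c_k}\le\varphi_{c_k}(w)\}$. By strict convexity, this lies in a half-space with $w$ on its boundary. Each query thus multiplies the volume by at most $1-1/e$. On the other hand, every model satisfies
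\[
\varphi_c(w^*+u)-\varphi_c(w^*)\le\max_{y\in\cV}\ip u{y-\bar y}+\tfrac12\|u\|^2\le D_Y\|u\|+\tfrac12\|u\|^2 .
\]
So $\{\varphi_c\le\min\varphi_c+\delta\}$ always contains a ball of radius $\delta/(D_Y+\sqrt\delta)$. In particular, the call ends after a finite number $N_k$ of queries.

Suppose $N_k\ge1$. Let $\varphi$ be the model just before the last query, and let $U=\varphi(\bar w)$ at that time. Then $U>\min\varphi+\delta$, and the set defining $\mathsf v_k$ lies in $\{\varphi\le U+\delta\}$. By \eqref{dil},
\[
\mathsf v_k\le2^d\vol\{\varphi\le U\}\le(1-1/e)^{N_k-1}(10+8a_k^2/\delta)^d\,\mathsf v_{k-1}.
\]
The outer inequality also holds for $N_k=0$, because then $\mathsf v_k\le\vol\mathcal S$. Multiplying over $k$ and using the lower bound on $\mathsf v_T$, we get
\[
\ln\Big(\frac e{e-1}\Big)\sum_{k=1}^T(N_k-1)\le d\sum_{k=1}^T\ln\Big(10+\frac{8a_k^2}\delta\Big)+d\ln\Big(\sqrt2+\frac{\sqrt2D_Y}{\sqrt\delta}\Big).
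\]
To finish, use $a_1\le D_Y$ for $k=1$ and $\ln(10+8x)\le\ln10+x$ for $k\ge2$.
\end{proof}

\subsection{ZS-BCP method}
Let $\nabla^\mu F(x,\xi)$ be the vector with coordinates $[F(x+\mu\iota_k,\xi)-F(x,\xi)]/\mu$. Each coordinate of $\widehat\nabla_B(x)$ is the average of the corresponding coordinate of $\nabla^\mu F(x,\xi)$ over $B$ fresh samples. Define $\widehat\nabla_B(x,x')$ likewise from $\nabla^\mu F(x,\xi)-\nabla^\mu F(x',\xi)$. These estimators cost $2nB$ and $4nB$ SZO calls, and use each sample at two and four points respectively. For an integer period $p\ge1$, set
\begin{gather*}
T=\Big\lceil\frac{128L\Delta}\epsilon\Big\rceil,\quad \rho=\frac{\sqrt\epsilon}{4L},\quad r=\frac{\sqrt\epsilon}{12},\quad \varsigma=\frac r{32},\quad \mu=\frac{\varsigma}{L\sqrt n},\\
S=\lceil\ln(3/\Lambda)\rceil,\qquad B_0=\lceil(\sigma+\varsigma)^2/\varsigma^2\rceil,\qquad B_1=2^{14}p .
\end{gather*}

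\begin{framed}
\noindent\textbf{ZS-BCP method:}

\noindent\textbf{Input}: The point $x_1$ and the parameters above.

\noindent\textbf{Step} $k=1,\dots,T$:
\begin{enumerate}
\item For $i=1,\dots,4S$, using independent samples, set $v_k^i=\widehat\nabla_{B_0}(x_k)$ if $p$ divides $k-1$, and $v_k^i=v_{k-1}^i+\widehat\nabla_{B_1}(x_k,x_{k-1})$ otherwise. Let $v_k$ be their coordinatewise median, and put $c_k=x_k-v_k/(2L)$.
\item For each $s$, find $y_k^{(s)}\in X_s$ that minimizes $\chi_s(y)/(2L)+\frac12\|y-c_k^{(s)}\|^2$ to accuracy $\delta_s=\pi_s\rho^2/16$. If $K_s=n_s$, use CutP, with one memory per block. Otherwise take $\lceil2D_s^2/\delta_s\rceil$ conditional gradient steps from $x_k^{(s)}$, with stepsizes $2/(j+2)$, $j=0,1,\dots$.
\item Put $m_k=\cM(y_k;x_k,v_k)$ and $x_{k+1}=x_k+\theta_k(y_k-x_k)$, where $\theta_k=\rho/\max\{\rho,\|y_k-x_k\|\}$.
\end{enumerate}
\noindent\textbf{Output} $x_R$, where $R$ is uniform on $\{k:m_k\le L\rho^2\}$. If this set is empty, take $R=1$.
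\end{framed}

The recursion in step 1 is that of \cite{Fang,Ji}, and the use of medians goes back to \cite{NY}. The conditional gradient steps reach the required accuracy by the standard estimate \cite{Jaggi}. Indeed, a step of size $\theta$ turns an error $E$ into at most $(1-\theta)E+\theta^2D_s^2/2$, so the error after $j\ge1$ steps is at most $2D_s^2/(j+2)$.

\begin{lem}\label{est}
For every $k$, the error $\eta_k=v_k-\nabla f(x_k)$ satisfies $\E\|\eta_k\|^{2S}\le(r/3)^{2S}$.
\end{lem}
\begin{proof}
See Section \ref{app}.
\end{proof}

\begin{thm}\label{upper}
Let Assumptions \ref{a1}--\ref{a3} hold, $0<\epsilon\le L\Delta$ and $\Lambda\in(0,1)$. With probability at least $1-\Lambda$, the number of LO calls of ZS-BCP is bounded by \eqref{lo} and
\[
\|\cP(x_R,\nabla f(x_R),\alpha)\|^2\le\cR(x_R,\nabla f(x_R))^2\le\epsilon\qquad\text{for all }\alpha\ge1/(2L).
\]
For $p=\lceil1+\sigma/\sqrt\epsilon\,\rceil$, the number of SZO calls is bounded by \eqref{szo}.
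\end{thm}
\begin{proof}
The blockwise accuracies add up to
\begin{equation}\label{mk}
m_k\ge\frac{\cR(x_k,v_k)^2}{4L}-\frac{L\rho^2}8\ge-\frac{L\rho^2}8 .
\end{equation}
If $\theta_k<1$, then $\|y_k-x_k\|=\rho/\theta_k$. So in all cases convexity of $\chi$ gives
\[
\cM(x_{k+1};x_k,v_k)\ge\theta_km_k+\theta_k(1-\theta_k)L\|y_k-x_k\|^2\ge\min\{m_k,L\rho^2\}.
\]
With $d_k=x_{k+1}-x_k$, smoothness now yields
\begin{equation}\label{desc}
\Phi(x_{k+1})-\Phi(x_k)\le-\cM(x_{k+1};x_k,v_k)-\frac L2\|d_k\|^2-\ip{\eta_k}{d_k}\le-\min\{m_k,L\rho^2\}+\frac{\|\eta_k\|^2}{2L}.
\end{equation}

Lemma \ref{est} gives $\Prob\{\|\eta_k\|>r\}\le9^{-S}$ and $\E[\|\eta_k\|^2\mathbf 1\{\|\eta_k\|>r\}]\le9^{-S}r^2$. By Markov's inequality, the event $\mathcal E=\{\sum_k\|\eta_k\|^2\le2Tr^2\}$ has probability at least $1-9^{-S}$. On $\mathcal E$, summing \eqref{desc} and using \eqref{mk} gives
\[
L\rho^2\,\#\{k:m_k>L\rho^2\}\le\Delta+\frac{TL\rho^2}8+\frac{Tr^2}L\le\frac38TL\rho^2 .
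\]
Thus $R$ is drawn from at least $T/2$ indices, and $\Prob(\mathcal E\cap\{\|\eta_R\|>r\})\le2\cdot9^{-S}$. With probability at least $1-3\cdot9^{-S}\ge1-\Lambda$, both $\mathcal E$ and $\|\eta_R\|\le r$ hold. In that case \eqref{mk} and Lemma \ref{res} give
\[
\cR(x_R,\nabla f(x_R))\le\sqrt{9/2}\,L\rho+r<\sqrt\epsilon .
\]

We count the LO calls on $\mathcal E$. By \eqref{Ks}, a block with $K_s<n_s$ costs $\lceil512K_s\rceil$ calls per step. For the remaining blocks, observe that
\[
\|c_{k+1}-c_k\|\le\frac{3\rho}2+\frac{\|\eta_k\|+\|\eta_{k+1}\|}{2L},\qquad\text{so}\qquad\sum_{k<T}\|c_{k+1}-c_k\|^2\le CT\rho^2 .
\]
These blocks have $n_s/\delta_s=16K/\rho^2$. By Theorem \ref{cut} and concavity of the logarithm, together they cost at most
\[
CKT+CK\sum_{s=1}^b\pi_s\ln\Big(2+\frac{16D_s^2}{\pi_s\rho^2}\Big)\le CKT+CK\ln\Big(2+\frac{16D^2}{\rho^2}\Big).
\]
This proves \eqref{lo}. Finally, there are at most $4Sn(2B_0\lceil T/p\rceil+4B_1T)$ SZO calls, which gives \eqref{szo}.
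\end{proof}

\begin{rmk}
The estimator of \cite{YH} evaluates each sample at two points, whereas \eqref{szo} uses four. For $p=1$, ZS-BCP also uses only two. It then makes $\cO\{nL\Delta\epsilon^{-1}(1+\sigma^2/\epsilon)\ln(3/\Lambda)\}$ SZO calls, still without $b$, $M$ or $1/\Lambda$, and \eqref{lo} is unchanged. If step 2 is carried out by exact proximal maps, the stationarity and SZO bounds hold for unbounded closed convex blocks as well.
\end{rmk}

\section{Constrained nonconvex optimization: lower bound}
In this section $\chi=0$, $\sigma=0$ and $\cP$ is Euclidean. A method may be randomized, may choose blocks and LO directions in any adaptive way, and may output any point of $\R^n$. It knows $f$ and $x_1$, so SZO calls tell it nothing. The LO, including its choice among minimizers, is part of the instance.

\begin{thm}\label{lower}
There are absolute constants $C_*,c_*>0$ with the following property. Let $0<\alpha\le1/L$, and suppose that
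\begin{equation}\label{cond}
\frac{L\Delta}\epsilon\ge C_*,\qquad n_s\ge C_*\ln^6\frac{L\Delta}\epsilon,\qquad \pi_s\Delta\le LD_s^2\qquad(s=1,\dots,b).
\end{equation}
Then there are a quadratic $f$, a point $x_1$, and a distribution over sets $X$ and their LOs, all satisfying Assumptions \ref{a1}--\ref{a3}, such that the output $\bar x$ of any method with at most $c_*KL\Delta/\epsilon$ LO calls obeys
\[
\Prob\{\|\cP(\bar x,\nabla f(\bar x),\alpha)\|^2\le\epsilon\}\le1/10 .
\]
\end{thm}

\begin{cor}\label{tight}
Assume \eqref{cond} and $L\Delta/\epsilon\ge\ln(2+L^2D^2/\epsilon)$. Let $\Lambda\le1/2$ and $1/(2L)\le\alpha\le1/L$. The optimal worst-case number of LO calls for an $(\epsilon,\Lambda)$-solution of \eqref{pro} is $\Theta(KL\Delta/\epsilon)$, at every noise level. If $n_s=n/b$ and $D_s=D/\sqrt b$, the last condition in \eqref{cond} reads $\Delta\le LD^2$, and this number is
\[
\Theta\Big(\frac{L\Delta}\epsilon\min\Big\{n,\frac{bL^2D^2}\epsilon\Big\}\Big).
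\]
\end{cor}
\begin{proof}
By \eqref{Ks} and \eqref{cond}, $K_s\ge\min\{n_s,L\Delta/\epsilon\}\ge1$, so $b\le K$. Combine Theorem \ref{lower} with Theorem \ref{upper}, stopping ZS-BCP if it exceeds its LO budget.
\end{proof}

Some condition like $\Delta\le LD^2$ is unavoidable. Given $\nabla f(x_1)$, one LO call per block produces a point with gap at most $LD^2$, since $f$ is within $LD^2/2$ of its linearization on $X$.

We will take $X$ to be a truncated epigraph of $G^*$, so that its LO is a subgradient oracle for a convex function $G$. This function encodes a chain of $\Theta(T)$ stages. Its gates and hidden random directions follow \cite{CDHS}, but we cannot afford a separate dimension for each stage. Instead, a binary search decodes the current stage, and all nodes at one level of the search share a space of polylogarithmic dimension. To leave a stage, a method must learn a constant fraction of $m$ random signs. An $\ell_\infty$ term discloses only a constant expected number of signs per call, a mechanism known from convex lower bounds \cite{NY,BGP}.

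\subsection{A convex function with a hidden chain}
\textbf{The tree.} Let $T=2^h\ge8$. For $\ell=0,\dots,h-1$, let $\lambda_\ell$ be the largest integer power of two not exceeding
\[
\tfrac18\big[(\ell+1)^{-2}+(h-\ell)^{-2}+h^{-1}\big].
\]
Then $\sum_\ell\lambda_\ell<0.54$. An integer $t\in(0,T)$ has level $\ell$ if it is an odd multiple of $2^\ell$. For each such $t$, mark the open dyadic interval $(t-\lambda_\ell2^\ell,t)$. There are $T/2^{\ell+1}$ integers of level $\ell$, so the marked intervals have total length less than $0.27T$. List the integers of $[0,T]$ lying in no marked interval as
\[
0=t_0<t_1<\dots<t_N<t_{N+1}=T .
\]

Bisect $[0,T]$ repeatedly, stopping at each interval whose midpoint is not in this list. Such an interval either has length one or lies in the closure of a marked interval, because overlapping dyadic intervals are nested. In both cases its interior contains no $t_i$. We obtain a binary tree whose nodes $i=1,\dots,N$ split at $t_i$, and whose leaves $j=0,\dots,N$ are the intervals $[t_j,t_{j+1}]$.

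Write $\ell(i)$ for the level of $t_i$, and put $\omega_j=t_{j+1}-t_j$. Node $i$ covers an interval of length $2^{\ell(i)+1}$. Leaf $i-1$ lies in its left subtree and leaf $i$ in its right subtree. The marking ensures that
\begin{equation}\label{len}
\max\{1,\lambda_{\ell(i)}2^{\ell(i)}\}\le\omega_{i-1}\le2^{\ell(i)} .
\end{equation}
At least $0.73T-1\ge T/2$ leaves $j<N$ have $\omega_j=1$.

\medskip\noindent\textbf{The search.} Let $\Psi$ equal $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. In between, let $\Psi(y)=6u^5-15u^4+10u^3$ with $u=4y-1$. This function is $C^2$ and nondecreasing. Its transition is symmetric and is convex on the first half, so
\begin{equation}\label{psi}
\min\{\Psi,1-\Psi\}\le\Psi' .
\end{equation}
Let $\Xi(y)=\frac12+\frac1\pi\arctan y$, so that $0<\Xi<1$ and $\Xi'>1/7$ on $[-1,1]$. Fix a smooth $\vartheta:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, and put $\Pi_R(u)=\vartheta(\|u\|/R)u$. Then $\|\Pi_R(u)\|\le2R$, and the first two derivatives of $\Pi_R$ are bounded by $C$ for all $R\ge1$.

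The hidden data are independent uniform vectors
\[
e_1,\dots,e_N\in\{\pm d^{-1/2}\}^d,\qquad z_0,\dots,z_N\in\{\pm m^{-1/2}\}^m .
\]
The variable is $w=(a,q)$, where $a=(a_0,\dots,a_{h-1})\in(\R^d)^h$ and $q\in\R^m$. Given parameters $R_\ell\ge1$ and $0<\gamma\le1/4$, define
\[
y_i=\ip{e_i}{\Pi_{R_\ell}(2^{-\ell/2}a_\ell)}\ \text{ with }\ell=\ell(i),\qquad
\Gamma_j=\begin{cases}\Psi(\ip{z_j}{\Pi_1(q)}),&\omega_j=1,\\1,&\omega_j>1.\end{cases}
\]
Consider a random walk down the tree that turns right at node $i$ with probability $\psi_i=\Psi(y_i)$. Let $\bar p_i$ be the probability that it visits node $i$, and $p_j$ the probability that it ends at leaf $j$. Define the payoffs
\[
V_j=t_j+\gamma\omega_j\Gamma_j\Xi(y_{j+1})\quad(j<N),\qquad V_N=t_N .
\]
Finally, for $\zeta\in\R^m$ with $\|\zeta\|_1\le1$, put
\[
Z(a)=\sum_jp_jz_j,\qquad U_\zeta(w)=\sum_jp_j\Big(V_j-\frac{\sqrt m}8\ip\zeta{z_j}\Big).
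\]

\begin{lem}\label{der}
There is an absolute constant $\kappa\ge1$, independent of $\gamma$ and the $R_\ell$, for which the following hold.

(a) $\|\nabla_qU_\zeta\|\le\kappa\gamma$, and the second derivative of $U_\zeta$ in a direction $(\dot a,\dot q)$ has absolute value at most $\kappa(\|\dot a\|^2+\gamma\|\dot q\|^2)$.

(b) Regard $U_\zeta$ as a function of $y_1,\dots,y_N$ and $q$, and let $\beta_i=\partial U_\zeta/\partial y_i$. For a node $i$ of level $\ell$,
\begin{equation}\label{force}
\beta_i\ge\lambda_\ell2^\ell\big[\tfrac12\bar p_i\Psi'(y_i)+\gamma p_{i-1}\Gamma_{i-1}\Xi'(y_i)\big]\ge0 .
\end{equation}
Moreover, $\sum_{i:\ell(i)=\ell}\beta_i\le\kappa2^\ell$ and $\|\nabla_{a_\ell}U_\zeta\|\le(\kappa-1)2^{\ell/2}$.
\end{lem}
\begin{proof}
Let $E_i$ be the expectation of $V_j-\frac{\sqrt m}8\ip\zeta{z_j}$ for the walk started at node $i$. Let $E_i^-$ and $E_i^+$ be the same expectations for its left and right children, so that $E_i=(1-\psi_i)E_i^-+\psi_iE_i^+$. We have $\sqrt m|\ip\zeta{z_j}|\le1$ and $t_j\le V_j\le t_j+\omega_j/4$. Hence $E_i^+\ge t_i-\frac18$ and $E_i^-\le t_i-\frac34\omega_{i-1}+\frac18$, and
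\begin{equation}\label{gap}
\tfrac12\omega_{i-1}\le E_i^+-E_i^-\le3\cdot2^{\ell(i)} .
\end{equation}
Differentiation gives
\[
\beta_i=\bar p_i\Psi'(y_i)(E_i^+-E_i^-)+\gamma p_{i-1}\omega_{i-1}\Gamma_{i-1}\Xi'(y_i).
\]
Part (b) follows from \eqref{len} and \eqref{gap}, because the $\bar p_i$ of one level sum to at most one and $\|\nabla_{a_\ell}y_i\|\le C2^{-\ell/2}$.

Only leaves of length one have payoffs that depend on $q$, so $\|\nabla_qU_\zeta\|\le C\gamma$. Let dots denote derivatives in the direction $(\dot a,\dot q)$, and put
\[
A_\ell=\sum_{\ell'}2^{-|\ell-\ell'|/2}\|\dot a_{\ell'}\|,\qquad\text{so that}\qquad\sum_\ell A_\ell^2\le C\|\dot a\|^2 .
\]
A node of level $\ell$ has $|\dot\psi_i|\le C2^{-\ell/2}\|\dot a_\ell\|$ and $|\ddot\psi_i|\le C2^{-\ell}\|\dot a_\ell\|^2$. A leaf $j<N$ below it has $\omega_j\le\min\{2^\ell,2^{\ell(j+1)}\}$. Therefore
\[
|\dot V_j|\le C(2^{\ell/2}A_\ell+\gamma\|\dot q\|),\qquad|\ddot V_j|\le C(\|\dot a\|^2+\gamma\|\dot q\|^2).
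\]
Differentiating the recursion for $E_i$, we get
\begin{align*}
\dot E_i&=(1-\psi_i)\dot E_i^-+\psi_i\dot E_i^++\dot\psi_i(E_i^+-E_i^-),\\
\ddot E_i&=(1-\psi_i)\ddot E_i^-+\psi_i\ddot E_i^++2\dot\psi_i(\dot E_i^+-\dot E_i^-)+\ddot\psi_i(E_i^+-E_i^-).
\end{align*}
In each identity the first two terms form a convex combination, and each level occurs at most once on a path. Unrolling the first identity below a node of level $\ell$ gives
\[
|\dot E_i^\pm|\le\max_{j\text{ below }i}|\dot V_j|+C\sum_{\ell'<\ell}2^{\ell'/2}\|\dot a_{\ell'}\|\le C(2^{\ell/2}A_\ell+\gamma\|\dot q\|).
\]
Unrolling the second from the root then gives
\[
|\ddot U_\zeta|\le\max_j|\ddot V_j|+C\sum_\ell\|\dot a_\ell\|\big(A_\ell+\gamma2^{-\ell/2}\|\dot q\|\big)\le C(\|\dot a\|^2+\gamma\|\dot q\|^2).\qedhere
\]
\end{proof}

We now fix the parameters:
\[
\gamma=\frac1{64\kappa},\qquad\nu_\ell=\frac{\gamma\lambda_\ell^2}{32},\qquad R_\ell=\frac\kappa{\nu_\ell},\qquad R_{\max}=\max_\ell R_\ell,\qquad\varrho_\ell=2R_\ell2^{\ell/2}.
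\]
The three terms in the definition of $\lambda_\ell$ give, in this order,
\begin{equation}\label{par}
\min_\ell\nu_\ell2^{\ell/2}\ge2\delta_0,\qquad\sum_\ell\varrho_\ell^2\le C\sum_\ell(h-\ell)^82^\ell\le CT,\qquad R_{\max}\le Ch^2,
\end{equation}
for an absolute constant $\delta_0\in(0,\gamma]$. Let $H_\varrho(u)$ be the Huber function, equal to $\frac12\|u\|^2$ for $\|u\|\le\varrho$ and to $\varrho\|u\|-\frac12\varrho^2$ otherwise. Define
\begin{equation}\label{G}
G(w)=U_0(w)+\frac{\sqrt m}8\|q-Z(a)\|_\infty+H(w),\qquad H(w)=\kappa\sum_\ell H_{\varrho_\ell}(a_\ell)+\kappa\gamma H_2(q).
\end{equation}
Equivalently, $G$ is the maximum of the $2m$ pieces
\[
G_\zeta(w)=U_\zeta(w)+\frac{\sqrt m}8\ip\zeta q+H(w),\qquad\zeta\in\{\pm\iota_1,\dots,\pm\iota_m\}.
\]
Let $J$ be the diagonal operator that multiplies $a_\ell$ by $\kappa+\nu_\ell$ and $q$ by $-\gamma$. Call the hidden data \emph{incoherent} if $|\ip{e_i}{e_{i'}}|\le1/(2R_{\max})$ for all $i\ne i'$.

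\begin{lem}\label{crit}
The function $G$ is convex. If the data are incoherent and $\operatorname{dist}(Jw,\partial G(w))\le\delta_0$, then for $\ell=\ell(N)$,
\[
\|2^{-\ell/2}a_\ell\|\le R_{\max}\qquad\text{and}\qquad\ip{e_N}{2^{-\ell/2}a_\ell}>\tfrac14 .
\]
\end{lem}
\begin{proof}
Where $\|a_\ell\|\ge\varrho_\ell$, the derivatives of the cutoff vanish, so $\dot a_\ell$ may be replaced by zero in Lemma \ref{der}(a). The same holds for $\dot q$ where $\|q\|\ge2$. In all other variables the Huber terms are quadratic, and they offset the bound of that lemma. Thus each piece has a Lipschitz gradient and, along every line, a second derivative that is nonnegative almost everywhere. Hence the pieces and $G$ are convex.

Every subgradient of $G$ is a convex combination of gradients of active pieces, and $G_\zeta$ is affine in $\zeta$. So there is $\zeta$ with
\begin{equation}\label{stat}
\|\zeta\|_1\le1,\qquad\ip\zeta{q-Z}=\|q-Z\|_\infty,\qquad\|\nabla G_\zeta(w)-Jw\|\le\delta_0 .
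\end{equation}

\emph{Step 1: $q=Z$.} The $q$-component of $\nabla G_\zeta(w)-Jw$ is
\[
\nabla_qU_\zeta+\tfrac{\sqrt m}8\zeta+\kappa\gamma\nabla H_2(q)+\gamma q .
\]
Take its inner product with $q-Z$. We have $\sqrt m\|q-Z\|_\infty\ge\|q-Z\|$, and $\|Z\|\le1$ gives $\ip q{q-Z}\ge-\|q-Z\|$. Consequently
\[
\tfrac18\|q-Z\|\le(3\kappa\gamma+\gamma+\delta_0)\|q-Z\|\le\tfrac5{64}\|q-Z\| ,
\]
so $q=Z$. In particular $\Pi_1(q)=q$.

\emph{Step 2: balance at each node.} Since $\|\nabla H_\varrho(u)\|\le\|u\|$, the $a_\ell$-component of \eqref{stat} gives
\[
\nu_\ell\|a_\ell\|\le\|\nabla_{a_\ell}U_\zeta\|+\delta_0\le\kappa2^{\ell/2}.
\]
Thus $\|2^{-\ell/2}a_\ell\|\le R_\ell$. On this ball the cutoff is the identity and the Huber term is quadratic, so
\[
\Big\|2^{-\ell/2}\sum_{i:\ell(i)=\ell}\beta_ie_i-\nu_\ell a_\ell\Big\|\le\delta_0 .
\]
Take the inner product with $2^{-\ell/2}e_i$ for a node $i$ of level $\ell$. Incoherence, Lemma \ref{der}(b) and \eqref{par} give
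\[
|2^{-\ell}\beta_i-\nu_\ell y_i|\le\frac\kappa{2R_{\max}}+2^{-\ell/2}\delta_0\le\nu_\ell .
\]
Because $\beta_i\ge0$, it follows that
\begin{equation}\label{bal}
y_i\ge-1,\qquad\text{and}\qquad\beta_i\le2\nu_\ell2^\ell=\frac{\gamma\lambda_\ell^22^\ell}{16}\quad\text{whenever }y_i\le1 .
\end{equation}

\emph{Step 3: one leaf carries most of the probability.} Suppose $\bar p_i\ge3/4$. If $y_i\le1$, then \eqref{force} and \eqref{bal} give $\Psi'(y_i)\le\lambda_{\ell(i)}/6$. If $y_i>1$, then $\Psi'(y_i)=0$. By \eqref{psi}, the likelier turn at $i$ has probability at least $1-\lambda_{\ell(i)}/6$. Follow the likelier turns from the root. By induction, the probability of this path stays above $1-\sum_\ell\lambda_\ell/6>3/4$. Hence some leaf $j$ has $p_j\ge3/4$.

\emph{Step 4: this leaf is the last one.} Suppose $j<N$, and let $\ell=\ell(j+1)$. By Step 1, $\ip{z_j}q\ge p_j-(1-p_j)\ge1/2$, so $\Gamma_j=1$. The path to leaf $j$ turns left at node $j+1$. Thus $\psi_{j+1}<1$, and $-1\le y_{j+1}<1/2$. Now \eqref{force} gives $\beta_{j+1}\ge\frac3{28}\gamma\lambda_\ell2^\ell$, which contradicts \eqref{bal}.

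Therefore $j=N$. The path turns right at node $N$, so $\psi_N>0$ and $y_N>1/4$. Together with Step 2, this proves the lemma.
\end{proof}

\subsection{For a single block}
\begin{lem}\label{one}
There are absolute constants $C_1,L_0,\delta_1>0$ such that the following holds. Let $T=2^h\ge8$, let $m=1024m'$ with an integer $m'\ge C_1h$, and let $0<\alpha\le1/L_0$. In every dimension at least $m+C_1h^5\ln(Tm)$, there are a quadratic $f$ with $L_0$-Lipschitz gradient, a point $x_1$, and a random compact convex set $X\ni x_1$ with an LO, satisfying
\[
\operatorname{diam}(X)^2\le C_1(T+m),\qquad f(x_1)-\min_Xf\le C_1T .
\]
For any method, the probability that it stops after at most $Tm'/2$ LO calls with an output $\bar x$ satisfying $\|\cP(\bar x,\nabla f(\bar x),\alpha)\|\le\delta_1$ is at most $1/50$.
\end{lem}
\begin{proof}
Take $d=\lceil C_2h^4\ln(Tm)\rceil$ for a large absolute constant $C_2$. We build the instance in dimension $hd+m+1$. Any further coordinates are fixed to zero in $X$ and ignored by $f$.

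\emph{The instance.} The function
\[
G_\infty(w)=\kappa\sum_\ell\varrho_\ell\|a_\ell\|+2\kappa\gamma\|q\|+\frac{\sqrt m}8\|q\|_\infty
\]
is the support function of a compact convex set $Y\ni0$ that does not depend on the hidden data. By \eqref{par}, points of $Y$ have $a$-part of norm at most $C\sqrt T$ and $q$-part of norm at most $C\sqrt m$. Also $|G-G_\infty|\le B$ everywhere, for a deterministic $B\le CT$. Hence $G^*$ has domain $Y$, and $|G^*|\le B$ on $Y$. Put $A=1+\max_{v\in Y}\|J^{-1}v\|$ and
\[
X=\{(v,\theta):G^*(v)\le A\theta\le B\},\qquad f(v,\theta)=A\theta-\tfrac12\ip v{J^{-1}v},\qquad x_1=(0,B/A).
\]
The gradient of $f$ is Lipschitz with $L_0=1/\gamma$, and the diameter bound is immediate. The $q$-part of the quadratic term of $f$ is nonnegative. So $f\ge-CT$ on $X$, while $f(x_1)=B$.

The LO for a direction $(g,g_0)$ is defined as follows. If $g_0\le0$, it returns $(v,B/A)$, where $v$ is a fixed minimizer of $\ip g\cdot$ over $Y$. This answer does not involve the hidden data. If $g_0>0$, it sets $w=-Ag/g_0$, and takes the gradient $v$ of the first piece, in a fixed order, that is active at $w$. It returns $(v,(\ip wv-G(w))/A)$. This is a valid answer, because $v\in\partial G(w)$ and so $G^*(v)=\ip wv-G(w)$. It suffices to count calls of the second kind, which we call queries at $w$.

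\emph{A successful output is correlated with $e_N$.} Let the data be incoherent, and put $\delta_1=\delta_0/(16\kappa)$. Suppose $\bar x=(v,\theta)$ has $\|\cP(\bar x,\nabla f(\bar x),\alpha)\|\le\delta_1$, and let $x^+=(v^+,\theta^+)$ be its projected gradient step. The vector
\[
(u,u_0)=\cP(\bar x,\nabla f(\bar x),\alpha)+\nabla f(x^+)-\nabla f(\bar x)
\]
has norm at most $2\delta_1$, and $(u,u_0)-\nabla f(x^+)$ is normal to $X$ at $x^+$. It follows that $v^+\in\partial G(w)$ for
\[
w=\frac{J^{-1}v^++u}{1-u_0/A}.
\]
By the choice of $A$, $\|w-J^{-1}v^+\|\le8\delta_1$. Thus $\|Jw-v^+\|\le\delta_0$ and $\|w-J^{-1}v\|\le9\delta_1\le1/8$. Let $\hat a$ be $2^{-\ell(N)/2}$ times the $a_{\ell(N)}$-component of $J^{-1}v$. This vector is a function of the output alone, and Lemma \ref{crit} gives
\begin{equation}\label{guess}
\|\hat a\|\le2R_{\max},\qquad\ip{e_N}{\hat a}\ge1/8 .
\end{equation}

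\emph{A truncated oracle.} Fix the random seed of the method. For now, draw the hidden data without conditioning on incoherence. Choose $T/2$ leaves $j<N$ of length one, and take them in increasing order. Assign to each a phase of $m'$ consecutive queries. In the phase of leaf $j$, compute answers by the rule above after replacing $\Gamma_j$, and all $\psi_i$ with $i>j$, by the zero function. Then $p_{j'}\equiv0$ for $j'>j$ and $V_j\equiv t_j$. So these answers depend only on $e_1,\dots,e_j$ and $z_0,\dots,z_j$.

Call a query in this phase \emph{harmless} if
\begin{equation}\label{harm}
y_i\le\tfrac14\quad\text{for all }i>j,\qquad\text{and}\qquad\ip{z_j}{\Pi_1(q)}\le\tfrac14 .
\end{equation}
Both $\Psi$ and $\Psi'$ vanish on $(-\infty,1/4]$. At a harmless query, each piece therefore has the same value and gradient as its truncation. If all queries of the truncated run are harmless, then by induction it agrees with the true run through $Tm'/2$ answers. We estimate probabilities in the truncated run.

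A query in the phase of leaf $j$ is independent of $e_i$ for $i>j$. An output produced after at most $Tm'/2$ queries is independent of $e_N$. By \eqref{hoef} and a union bound, the probability that the first condition in \eqref{harm} ever fails, that \eqref{guess} holds, or that the data are not incoherent, is at most
\begin{equation}\label{f1}
CT^2m\exp\big(-d/(512R_{\max}^2)\big).
\end{equation}

For the second condition in \eqref{harm}, fix a phase and condition on all hidden vectors other than $z=z_j$. Earlier phases do not involve $z$. In this phase the truncated $U_0$ does not involve $z$ either, and the truncated $Z$ equals $Z'+p_jz$, where the functions $Z'$ and $p_j$ are now fixed. An answer is thus determined by the first active piece $\zeta=\pm\iota_k$ and by the coordinate $[z]_k$.

These can be found by inspecting few coordinates of $z$. List the $4m$ pairs $(\zeta,\tau)$, where $\zeta=\pm\iota_k$ and $\tau=\pm m^{-1/2}$, in decreasing order of $\ip\zeta{q-Z'-p_j\tau\iota_k}$. Break ties by the order of the pieces. Go down the list, inspect the relevant coordinate, and stop at the first pair with $[z]_k=\tau$. This pair gives the first active piece.

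Each inspection of a new coordinate ends the current query with conditional probability $1/2$. So the phase inspects more than $4m'$ distinct coordinates with probability at most
\[
\Prob\{\mathrm{Bin}(4m',\tfrac12)\le m'\}\le e^{-m'/2}.
\]
Given the inspections so far, the next query is fixed and the uninspected coordinates are independent and uniform. If at most $4m'$ coordinates have been inspected, they contribute at most $2\sqrt{4m'/m}=1/8$ to $\ip z{\Pi_1(q)}$. By \eqref{hoef}, the others contribute more than $1/8$ with probability at most $e^{-m/512}=e^{-2m'}$. Over all phases, the second condition therefore fails with probability at most
\begin{equation}\label{f2}
T\big(e^{-m'/2}+m'e^{-2m'}\big).
\end{equation}

Since $R_{\max}\le Ch^2$, we can choose $C_2$ and then $C_1$ so that \eqref{f1} and \eqref{f2} sum to at most $1/100$. Then the data are incoherent with probability at least $99/100$. The probability that they are incoherent and the method succeeds within $Tm'/2$ calls is at most $1/100$. Average over the seed, and take the distribution of the data conditioned on incoherence.
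\end{proof}

\subsection{For several blocks}
\begin{proof}[Proof of Theorem \ref{lower}]
Let $c>0$ be a small absolute constant. Let $T=2^h$ be the largest power of two not exceeding $cL\Delta/\epsilon$. Put $m_s'=\lfloor cK_s/1024\rfloor$ and $m_s=1024m_s'$. By \eqref{Ks} and \eqref{cond}, $K_s\ge\min\{n_s,L\Delta/\epsilon\}$. If $C_*$ is large enough in terms of $c$ and $C_1$, then
\[
T\ge8,\qquad m_s'\ge C_1h,\qquad m_s+C_1h^5\ln(Tm_s)\le n_s .
\]
For each block, independently draw an instance $(\tilde f_s,\tilde X_s)$ of Lemma \ref{one} with parameters $T,m_s$ in dimension $n_s$. Define
\[
\rho_s=\frac{L_0\sqrt{2\pi_s\epsilon}}{L\delta_1},\qquad X_s=\rho_s\tilde X_s,\qquad f(x)=\frac L{L_0}\sum_s\rho_s^2\tilde f_s(x^{(s)}/\rho_s),
\]
and scale the initial points in the same way. Then $\nabla f$ is $L$-Lipschitz, and the initial gap is at most $CT\epsilon/L\le Cc\Delta$. By \eqref{cond} and \eqref{Ks},
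\[
\operatorname{diam}(X_s)^2\le\frac{C\pi_s\epsilon(T+m_s)}{L^2}\le Cc\Big(\frac{\pi_s\Delta}L+\frac{\pi_s\epsilon K_s}{L^2}\Big)\le2CcD_s^2 .
\]
So Assumptions \ref{a1}--\ref{a3} hold once $c$ is small.

Call block $s$ \emph{solved} if the $s$th block of $\cP(\bar x,\nabla f(\bar x),\alpha)$ has squared norm at most $2\pi_s\epsilon$. After rescaling, this is the criterion of Lemma \ref{one} with stepsize $\alpha L/L_0\le1/L_0$. Call the block \emph{cheap} if it receives at most $Tm_s'/2$ calls. The other blocks are independent of block $s$, so a single-block method can simulate them. Hence each block is both solved and cheap with probability at most $1/50$.

Give block $s$ the weight $\pi_s$. If the output is successful, the unsolved blocks have total weight at most $1/2$. Next, $Tm_s'/2\ge c'\pi_sKL\Delta/\epsilon$ for an absolute $c'>0$. With $c_*=c'/4$, the blocks that are not cheap have total weight at most $1/4$. Success therefore requires the blocks that are both solved and cheap to have weight at least $1/4$. Their expected weight is at most $1/50$, so Markov's inequality bounds the probability of success by $4/50<1/10$.
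\end{proof}

\section{Concluding remarks}
ZS-BCP improves the SZO bound \eqref{old} of Yu and Ho, and under the conditions of Corollary \ref{tight} its number of linear subproblems is optimal up to a constant. In moderate dimension, each of the $\Theta(L\Delta/\epsilon)$ descent steps costs $\Theta(n)$ LO calls on average. No rule for selecting blocks, and no amount of information about the objective, lowers this cost in the worst case.

Four questions are not settled here. (1) Theorem \ref{lower} does not cover block dimensions below a constant times $\ln^6(L\Delta/\epsilon)$, and we have not optimized this exponent. (2) Our bounds use the global constant $L$, and ZS-BCP visits every block at each step. Much smaller block Lipschitz constants may allow fewer LO calls. (3) CutP stores all answers and computes exact centroids, so we make no claim about its arithmetic cost. (4) We prove no lower bound on the number of SZO calls.

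\section{Appendix}\label{app}
\begin{proof}[Proof of Lemma \ref{res}]
Write $\cP=\cP(x,g,\alpha)$. The optimality condition for $x^+$ and strong convexity of the $\phi_s$ give
\[
\ip g{x-x^+}+\chi(x)-\chi(x^+)\ge\alpha\|\cP\|^2 .
\]
For $\theta=1/(2L\alpha)\le1$, convexity of $\chi$ then gives
\[
\cM(x+\theta(x^+-x);x,g)\ge(\theta\alpha-L\theta^2\alpha^2)\|\cP\|^2=\|\cP\|^2/(4L).
\]
This is the first claim.

Let $y$ maximize $\cM(\cdot;x,g)$ over $X$, with value $W$. Strong concavity gives $\cM(u;x,g)\le W-L\|u-y\|^2$ for $u\in X$. Taking $u=x$ shows that $\|x-y\|\le\sqrt{W/L}$. With $t=\|g'-g\|$, we obtain
\[
\cM(u;x,g')\le W+t\sqrt{W/L}+t\|u-y\|-L\|u-y\|^2\le\frac{(2\sqrt{LW}+t)^2}{4L}.
\]
Maximizing over $u$ proves the second claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{est}]
Smoothness gives $\|\nabla^\mu F(x,\xi)-\nabla F(x,\xi)\|\le\varsigma/2$. So $g_\mu(x)=\E[\nabla^\mu F(x,\xi)]$ is within $\varsigma/2$ of $\nabla f(x)$ on $X$. Summing the coordinate variances shows that $\widehat\nabla_{B_0}(x_k)$ has conditional variance at most $(\sigma+\varsigma)^2/B_0\le\varsigma^2$. Since $\|x_k-x_{k-1}\|\le\rho$, the conditional variance of $\widehat\nabla_{B_1}(x_k,x_{k-1})$ is at most $(L\rho+\varsigma)^2/B_1\le\varsigma^2/p$.

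Fix $k$ and put $u^i=v_k^i-g_\mu(x_k)$. Then $u^i=\sum_lu_l^i$, where $l$ runs over the steps from the last restart up to $k$. Given the past, the increments $u_l^1,\dots,u_l^{4S}$ are independent and centered. Their second moments are bounded by deterministic numbers $\tau_l$ with $\sum_l\tau_l\le2\varsigma^2$. For any index set $I$, the process
\[
\prod_{i\in I}\Big(\Big\|\sum_{l\le t}u_l^i\Big\|^2+\sum_{l>t}\tau_l\Big)
\]
is therefore a supermartingale in $t$. This gives $\E\prod_{i\in I}\|u^i\|^2\le(2\varsigma^2)^{|I|}$. Let $u_*$ be the $S$th largest of the norms $\|u^i\|$. Summing over the at most $16^S$ sets $I$ of size $S$ gives $\E u_*^{2S}\le(32\varsigma^2)^S$.

The vector $u=v_k-g_\mu(x_k)$ is a coordinatewise median of the $u^i$. In each coordinate, at least $2S$ of the $u^i$ are at least as large as $u$ in absolute value. At least $S$ of these remain after the $S$ vectors of largest norm are discarded. Summing over coordinates gives $S\|u\|^2\le3Su_*^2$. Hence
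\[
(\E\|\eta_k\|^{2S})^{1/(2S)}\le(\sqrt{96}+\tfrac12)\varsigma\le r/3 .\qedhere
\]
\end{proof}

\end{document}
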